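# Steklov and lattice-point eigenvalues of matrix sequences arising from a ghost-point approximation of the Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Dirichlet conditions of the Coco–Russo method are kept as rows of the coefficient matrix $A_h$, they create eigenvalues near $1$ which the spectral symbol does not detect. We identify these eigenvalues for the bilinear scheme on a square grid translated uniformly at random. The domain is planar, bounded and smooth, and its curvature satisfies a nondegeneracy condition which holds for every analytic boundary. On bounded sets and in probability, the spectrum of $h^{-1}\log(1/h)(I-A_h)$ is asymptotically the union of two real families, multiplicities included. The first is the spectrum of a weighted Steklov problem for $\Delta+1$. The second is random, and consists of rescaled distances between the boundary and the nearest exterior grid points.

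**Keywords:** ghost-point method, spurious eigenvalues, Steklov problem, lattice points near curves, regularized determinant.

## 1 Introduction

Coco, Ekström, Russo, Serra-Capizzano and Stissi [1] studied the matrices $A_h$ of the Coco–Russo method on an interval and on a rectangle. They do not eliminate the boundary conditions at the ghost points, so that rows of size $1$ stand next to rows of size $h^{-2}$. They prove that $\{h^2A_h\}$ nevertheless has the spectral distribution of the usual discrete Laplacian.

We ask what the eigenvalues created by the boundary rows approximate. These rows sum to $1$, and we examine the spectrum near that point. Consider a smooth planar domain $\Omega$ satisfying the curvature condition (H) below, and a randomly translated grid. We show that the eigenvalues within $O(h/\log(1/h))$ of $1$ are, in probability,

$$
\lambda=1-\frac{h}{\log(1/h)}\,\bigl(\sigma+o(1)\bigr),
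$$

where $\sigma$ runs through two families:

- the eigenvalues of the Steklov problem $-\Delta u=u$ in $\Omega$, $\partial_\nu u=\sigma\rho u$ on $\partial\Omega$;
- the numbers $\pi\operatorname{dist}(g,\partial\Omega)/(\rho h^2)$, where $g$ is a ghost point.

The weight $\rho$ depends only on the direction of the normal, and is defined by a lattice problem in a half-plane.

Subsection 1.1 presents the scheme and the earlier work, and Subsection 1.2 lists the results that we quote. Section 2 treats the flat geometries of [1] by direct computation. Section 3 is devoted to curved domains and leads to the main result, Theorem 7. Open questions are collected in Section 4.

### 1.1 Method description and motivation

The method of [2] immerses the domain in a Cartesian grid, and imposes the boundary condition at the projection of each ghost point onto the boundary. Higher order versions are given in [3], and the conditioning of ghost-point closures is addressed in [4].

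The theory of Generalized Locally Toeplitz sequences describes the global eigenvalue distribution of such discretizations, also on non-rectangular domains [1, 5]. It is insensitive to any vanishing fraction of the eigenvalues, and hence to those considered here. Individual eigenvalues of other nonsymmetric discrete Laplacians are located in [6], on intervals and boxes. We know of no earlier asymptotic description of the boundary eigenvalues of $A_h$ on a curved domain.

Two other subjects are related to our analysis. Weighted Steklov problems arise from boundary homogenization [7], and global and localized vibrations are known to coexist in self-adjoint problems with concentrated masses [8]. Lattice points near a randomly translated curve have been studied by Fourier series since Kendall [9]; for thin shells see Cheng, Lebowitz and Major [10] and [11]. The variance estimate in Lemma 5 uses their method.

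Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary, outer normal $\nu$, arclength $s$ and curvature $\kappa$. We assume that, for some $C,\beta>0$,

$$
\operatorname{length}\{b\in\partial\Omega:\ |\kappa(b)|\le\varepsilon\}\le C\varepsilon^\beta\qquad\text{for all }\varepsilon>0. \tag{H}
$$

This holds if $\kappa$ never vanishes, and also if $\partial\Omega$ is real analytic. Convexity is not required. We fix a smooth function $\varphi$ which is negative exactly in $\Omega$ and equals the signed distance near $\partial\Omega$.

The grid is $h(\mathbb Z^2+\xi)$, with $\xi$ uniformly distributed in $[0,1)^2$. We disregard the null event that a node lies on $\partial\Omega$. Let $\Omega_h$ be the set of nodes in $\Omega$. For an exterior node $g$ near the boundary, let $b_g$ be the closest boundary point and let $d_g=|g-b_g|$. We denote by $\tilde u$ the piecewise bilinear interpolant of a grid function $u$.

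An exterior node is a *primary* ghost point if one of its four neighbours is in $\Omega_h$. As in [3, Remark 3], the ghost set $\Gamma_h$ is the smallest set of exterior nodes which contains the primary ones and, with each $g$, all exterior nodes needed to evaluate $\tilde u(b_g)$. Then $d_g\le\sqrt2h$ on $\Gamma_h$, and a disc of radius $\ell\ge h$ contains $O(\ell/h)$ ghost points.

With $\Delta_h$ the five-point Laplacian, the matrix of the bilinear scheme acts on functions on $\Omega_h\cup\Gamma_h$ by

$$
A_hu(x)=-\Delta_hu(x)\quad(x\in\Omega_h),\qquad A_hu(g)=\tilde u(b_g)\quad(g\in\Gamma_h). \tag{1}
$$

Along a horizontal side these are exactly the rows used in [1].

### 1.2 Regularized determinants and related tools

If $K$ is a Hilbert–Schmidt operator with eigenvalues $\mu_j$, its regularized determinant is $\det_2(I-K)=\prod_j(1-\mu_j)e^{\mu_j}$. It depends analytically on $K$, and for a matrix it equals $\det(I-K)e^{\operatorname{tr}K}$. We use four known facts.

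**T1** [12, Chapter 9]. With an absolute constant $C$,

$$
|{\det}_2(I-K)-{\det}_2(I-K')|\le\|K-K'\|_{\rm HS}\,e^{C(1+\|K\|_{\rm HS}+\|K'\|_{\rm HS})^2}.
$$

**T2** [12, Chapter 9]. If $K$ has a square integrable kernel $k$ with respect to a measure $\mu$, then

$$
{\det}_2(I-K)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det\bigl[(1-\delta_{ij})k(x_i,x_j)\bigr]_{i,j=1}^n\,d\mu^{\otimes n}.
$$

**T3** [13, Section 4.4]. There is a function $E$ on $\mathbb Z^2$ with $-\Delta_1E=\mathbf 1_0$ and $E(z)=-\frac1{2\pi}\log|z|+O(|z|^{-2})$.

**T4** [14, Chapter VIII]. The Fourier transform of a smooth density supported on a compact arc of nonzero curvature is $O(|\omega|^{-1/2})$. The bound is uniform over families of arcs and densities which are bounded in $C^\infty$ and have curvature bounded away from zero.

Throughout, $h$ is small and

$$
L=\log(1/h),\qquad \Lambda(x,y)=1+|\log(h+|x-y|)|.
$$

Positive constants $c,C$ do not depend on $h$, on $\xi$, or on the nodes involved. The symbols $O_P(1)$ and $o_P(1)$ mean bounded in probability and tending to zero in probability as $h\to0$. A family of random variables $X_{h,\eta}$ is called *negligible* if

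$$
\lim_{\eta\to0}\limsup_{h\to0}\mathbb P(|X_{h,\eta}|>\varepsilon)=0\qquad\text{for every }\varepsilon>0.
$$

## 2 Matrix formulation for flat boundaries

In the one-dimensional matrix of [1], the first row is $\vartheta u_0+(1-\vartheta)u_1$. The other rows are $h^{-2}(2u_i-u_{i-1}-u_{i+1})$ for $1\le i\le n$, with $u_{n+1}=0$. The interval has length $\ell=(n+\vartheta)h$. The two-dimensional matrix of [1] uses the same ghost rows along one side of the unit square, with $h=1/(n+1)$ and eliminated conditions on the other sides.

**Proposition 1.** *Fix $0\le\vartheta<1$ and let $h\to0$, with $\ell$ fixed in dimension one.*

1. *If $\sin\ell\ne0$, exactly one eigenvalue of the one-dimensional matrix tends to $1$. It equals $1-(1-\vartheta)h\cot\ell+O(h^2)$.*
2. *If $\ell=\pi$, exactly two do. They equal $1\pm\mathrm i\sqrt{2(1-\vartheta)h/\pi}+O(h)$.*
3. *For each fixed $j\ge1$, the two-dimensional matrix has an eigenvalue $1-(1-\vartheta)h\,\omega_j\coth\omega_j+O(h^2)$, where $\omega_j=\sqrt{j^2\pi^2-1}$.*

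**Proof.** The sine transform splits the two-dimensional matrix into one-dimensional ones, in which $\mu=4h^{-2}\sin^2(j\pi h/2)$ is added to the interior diagonal entries. In that case put $\ell=1$ and $k_0=\mathrm i\omega_j$. In dimension one put $\mu=0$ and $k_0=1$.

For $z=\lambda-1$ near $0$, define the analytic function $k=\sqrt{k_0^2+z}+O(h^2)$ by $4h^{-2}\sin^2(kh/2)=\lambda-\mu$. The interior rows force $u_i$ to be proportional to $\sin(k(n+1-i)h)$. The ghost row reads $zu_0+(1-\vartheta)(u_0-u_1)=0$. Up to a nonvanishing factor, the characteristic polynomial is therefore

$$
z\sin\Bigl(\ell\sqrt{k_0^2+z}\Bigr)+(1-\vartheta)hk_0\cos(\ell k_0)+O(h|z|+h^2).
$$

Its first term is $z\sin(\ell k_0)+O(z^2)$ in cases 1 and 3, and $-\pi z^2/2+O(z^3)$ in case 2. Rouché's theorem gives the claims. •

The numbers $\omega_j\coth\omega_j$ are Steklov eigenvalues of $\Delta+1$ on the square, with Dirichlet conditions on three sides. Case 2 is the interval used in the experiments of [1], where the two eigenvalues tending to $1$ are thus not real.

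These formulas depend on all ghost points having the same distance $(1-\vartheta)h$ from the boundary. On a curved boundary the distances typically range from order $h$ down to order $h^2$, and this changes both the scale and the limit.

## 3 Problem formulation on curved domains and related analysis

Subsection 3.1 introduces an auxiliary Neumann matrix, whose inverse is estimated in Subsections 3.2 and 3.3. These three subsections are deterministic and do not use (H). The random translation enters in Subsection 3.4, and the spectral analysis is completed in Subsection 3.5.

### 3.1 Notation: an auxiliary Neumann matrix and the weight $\rho$

Fix $V\in C_c^\infty(\Omega)$ with $V\ge0$ and $V\not\equiv0$. Define

$$
M_hu(x)=h^2(-\Delta_h+V)u(x)\quad(x\in\Omega_h),\qquad
M_hu(g)=\frac h{d_g}\bigl(u(g)-\tilde u(b_g)\bigr)\quad(g\in\Gamma_h).
$$

Put $\delta=d_g/h$, $a_i=|\nu_i(b_g)|$ and $f_i=-h\operatorname{sgn}(\nu_i(b_g))\,\mathbf e_i$. If $\delta<1$, the ghost row is

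$$
\begin{aligned}
M_hu(g)={}&a_1(1-\delta a_2)[u(g)-u(g+f_1)]+a_2(1-\delta a_1)[u(g)-u(g+f_2)]\\
&+\delta a_1a_2[u(g)-u(g+f_1+f_2)].
\end{aligned} \tag{2}
$$

For every $\delta$ it has the form $\sum_{y\ne g}q_{gy}(u(g)-u(y))$, with at most four terms and $|y-g|\le3h$. Moreover

$$
q_{gy}\ge0,\qquad\sum_yq_{gy}\le\sqrt2,\qquad\sum_yq_{gy}(g-y)=h\,\nu(b_g).
$$

The last identity holds because bilinear interpolation reproduces linear functions. For smooth $u$, Taylor's formula now gives

$$
\begin{aligned}
M_hu(x)&=h^2(-\Delta+V)u(x)+O(h^4\sup|\nabla^4u|),\\
M_hu(g)&=h\,\partial_\nu u(b_g)+O(h^2\sup|\nabla^2u|),
\end{aligned} \tag{3}
$$

with suprema over the disc of radius $3h$ about the node. Smooth functions on $\overline\Omega$ are always extended smoothly to the plane.

Choose a smooth $Z\ge1$ with $(-\Delta+V)Z\ge2$ and $\partial_\nu Z=2$. By (3), $M_hZ\ge h^2$ on $\Omega_h$ and $M_hZ\ge h$ on $\Gamma_h$. Hence $M_h$ and its principal submatrices are nonsingular M-matrices. In particular $G_h=M_h^{-1}$ is nonnegative and

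$$
h^2\sum_{y\in\Omega_h}G_h(x,y)+h\sum_{g\in\Gamma_h}G_h(x,g)\le C. \tag{4}
$$

We also obtain a *comparison principle*: if $M_hu\ge0$ away from one node $g$, and $u(g)\ge0$, then $u\ge0$ everywhere.

Let $G$ be the Neumann Green function of $-\Delta+V$. It is symmetric, continuous on $\overline\Omega\times\overline\Omega$ off the diagonal, and bounded by $C(1+|\log|x-y||)$. For $b\in\partial\Omega$ we have $G(x,b)=-\frac1\pi\log|x-b|+\gamma_b(x)$, where

$$
(-\Delta+V)\gamma_b=\frac V\pi\log|x-b|,\qquad\partial_\nu\gamma_b=\frac{(x-b)\cdot\nu(x)}{\pi|x-b|^2}. \tag{5}
$$

The right-hand sides are smooth uniformly in $b$, since $V$ vanishes near $\partial\Omega$ and the double layer kernel of a smooth curve is smooth. The same therefore holds for $\gamma_b$. To compare $G_h$ with $G$, we write $\bar x=x$ for interior nodes and $\bar g=b_g$ for ghost points.

Now let $\nu$ be a unit vector of irrational slope, and let

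$$
\mathbb H_\nu=\{z\in\mathbb Z^2:\ z\cdot\nu<\max(|\nu_1|,|\nu_2|)\}.
$$

Define $M_\nu$ on $\mathbb H_\nu$ as $-\Delta_1$ where $z\cdot\nu<0$, and by (2) with $h=1$ and $\delta=z\cdot\nu$ elsewhere. The weight $\rho(\nu)$ is the number $\rho$ for which the problem

$$
M_\nu v=-\mathbf 1_0\ \text{ on }\mathbb H_\nu,\qquad v(z)=\frac\rho\pi\log(1+|z|)+O(1) \tag{6}
$$

has a solution. Lemma 3 shows that there is exactly one such number. It depends on neither $\Omega$ nor $V$. We set $\rho=1$ in rational directions, and write $\rho(b)=\rho(\nu(b))$ on $\partial\Omega$.

We call $x\to y$ a *link* if $-M_h(x,y)\ge1/24$.

**Lemma 2.** *Fix $R$, and let $x,y$ be nodes within $Rh$ of the same point $b\in\partial\Omega$. If $y$ is interior or primary and $h$ is small, a chain of at most $C(R)$ links leads from $x$ to $y$.*

**Proof.** At a ghost point, (3) gives $\sum_yq_{gy}(\varphi(g)-\varphi(y))\ge h/2$. One term is at least $h/8$, so some link lowers $\varphi$ by at least $h/12$. Boundedly many links thus lead from any ghost point into $\Omega_h$.

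An interior node is linked to its four neighbours, so it remains to join two interior nodes. Move both along a signed coordinate direction $e$ with $e\cdot\nu(b)\le-1/\sqrt2$. Each step lowers $\varphi$ by at least $h/2$. After $C(R)$ steps the grid rectangle spanned by the two nodes lies in $\Omega$, and we join them inside it. •

### 3.2 Estimating $G_h(x,g)$ for ghost points $g$

Define $\rho_g=\pi G_h(g,g)/L$.

**Lemma 3.**

1. *For all nodes $x$ and all $g\in\Gamma_h$, we have $G_h(x,g)\le C\Lambda(x,g)$. In particular $\rho_g\le C$.*
2. *If $g$ is primary, then $\rho_g\ge c$, and $|G_h(x,g)-\rho_gG(\bar x,b_g)|\le C_\eta/L$ whenever $|x-g|\ge\eta$.*
3. *For every $\nu$ of irrational slope, (6) is solvable for exactly one $\rho=\rho(\nu)$, and $c\le\rho(\nu)\le C$. If $h\to0$, $d_g/h\to0$ and $\nu(b_g)\to\nu$, then $\rho_g\to\rho(\nu)$.*

**Proof.** Let $g$ be primary, and put

$$
b=b_g,\qquad r(x)=(h^2+|x-b|^2)^{1/2},\qquad\Phi=-\tfrac1\pi\log r+\gamma_b.
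$$

By (5), $(-\Delta+V)\Phi=O(h^2/r^4)$ and $\partial_\nu\Phi=O(h^2/r^2)$. Hence (3) gives

$$
|M_h\Phi|\le C(h/r)^4\ \text{ on }\Omega_h,\qquad|M_h\Phi|\le C(h/r)^2\ \text{ on }\Gamma_h. \tag{7}
$$

*Step 1: a barrier.* We construct a grid function $W$ such that

$$
M_hW\ge|M_h\Phi|\ \text{ away from }g,\qquad|W|\le C(h/r)^{1/2}. \tag{8}
$$

Consider

$$
w=-|x-b|^{-1/2}+\varepsilon_0\,\varphi(x)|x-b|^{-3/2}+C_0Z.
$$

The operator $-\Delta$ sends the first term to $\frac14|x-b|^{-5/2}$ and the second to $O(\varepsilon_0|x-b|^{-5/2})$. On $\partial\Omega$, their normal derivatives are $O(|x-b|^{-1/2})$ and $\varepsilon_0|x-b|^{-3/2}$ respectively. Taking $\varepsilon_0$ small and then $C_0$ large, we obtain

$$
(-\Delta+V)w\ge c|x-b|^{-5/2},\qquad\partial_\nu w\ge c|x-b|^{-3/2}.
$$

Let $W_0=h^{1/2}w$ at nodes with $|x-b|\ge h$, and $W_0=0$ at the others. Use (3) with $|\nabla^kw|\le C|x-b|^{-k-1/2}$. For a large fixed $R_0$ and $|x-b|\ge R_0h$, we get $M_hW_0\ge c(h/r)^{5/2}$ on $\Omega_h$ and $M_hW_0\ge c(h/r)^{3/2}$ on $\Gamma_h$. By (7), a multiple $C_1W_0$ satisfies (8) except at the boundedly many nodes within $R_0h$ of $b$, where the defect is bounded.

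For each such node $y\ne g$, Lemma 2 gives a chain of distinct nodes $y=y_0\to\dots\to y_k=g$ of bounded length. Put $\psi_y=-\sum_iN^i\mathbf 1_{y_i}$, with $N$ a large constant. Off the chain, $M_h\psi_y\ge0$. For $i<k$,

$$
M_h\psi_y(y_i)\ge N^{i+1}/24-4N^i\ge1.
$$

Thus $W=C_1W_0+C_2\sum_y\psi_y$ satisfies (8) when $C_2$ is large.

*Step 2: comparison.* Let $U=G_h(\cdot,g)$. Away from $g$ we have $M_h(\Phi-W)\le0=M_hU\le M_h(\Phi+W)$. Also $(\Phi\pm W)(g)=L/\pi+O(1)$. The comparison principle gives

$$
\frac{\Phi-W}{(\Phi-W)(g)}\le\frac U{U(g)}\le\frac{\Phi+W}{(\Phi+W)(g)},
$$

and therefore

$$
|U-\rho_g\Phi|\le C\rho_g\bigl(|\Phi|/L+(h/r)^{1/2}\bigr). \tag{9}
$$

In particular $v=U(g)-U$ satisfies

$$
\Bigl|v-\frac{\rho_g}\pi\log\frac rh\Bigr|\le C\rho_g. \tag{10}
$$

*Step 3: bounds for $\rho_g$.* Since $M_h(\Phi-W)\le C\mathbf 1_g$, we have $\Phi-W\le CU$. Evaluation at $g$ gives $\rho_g\ge c$.

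The comparison principle gives $v\ge0$. Near the boundary $M_hv=-\mathbf 1_g$, so $v(y)\le24(4v(x)+1)$ along every link $x\to y$ there. Since $v(g)=0$, Lemma 2 yields $v\le C(R)$ at the interior nodes within $Rh$ of $b$. For a large fixed $R$, (10) shows that $v\ge\rho_g$ at one of these nodes. Hence $\rho_g\le C$.

Now (9) proves item 2, and item 1 for primary points. The identity $G_hM_h=I$ implies $G_h(x,y)\le CG_h(x,z)$ for each link $y\to z$. Every ghost point lies within $Ch$ of a primary one, so Lemma 2 extends item 1 to all of $\Gamma_h$.

*Step 4: the half-plane limit.* Suppose that $v,v'$ solve (6) with $\rho<\rho'$. Then $M_\nu(v-v')=0$ and $v-v'\to-\infty$ at infinity. Among the finitely many maximum points of $v-v'$, choose the one with least $z\cdot\nu$. Its row gives positive weight to a node with smaller $z\cdot\nu$, which must also be a maximum point. This contradiction proves that $\rho$ is unique.

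Sequences as in item 3 exist for every $\nu$, because the Gauss map is onto. Along such a sequence $\varphi(g+hz)/h\to z\cdot\nu$, and the limit is nonzero for $z\ne0$. Hence, for fixed $z\in\mathbb H_\nu$, the node $g+hz$ is eventually interior if $z\cdot\nu<0$ and primary otherwise. Its row converges to the corresponding row of $M_\nu$.

By (10), every subsequence has a further subsequence along which $\rho_g$ and all the values $v(g+hz)$ converge. The limit solves (6). This proves existence, and uniqueness then gives $\rho_g\to\rho(\nu)$. •

By item 3 and a diagonal argument, the restriction of $\rho$ to irrational directions is continuous. In particular $\rho$ is measurable.

### 3.3 Estimating $G_h(x,y)$ for interior points $y$

**Lemma 4.** *For every node $x$, we have $h^2\sum_{y\in\Omega_h}G_h(x,y)^3\le C$. Moreover $G_h(x,y)-G(\bar x,y)\to0$, uniformly for $y$ in a compact subset of $\Omega$ and $|x-y|\ge\eta>0$.*

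**Proof.** Put $r_y(x)=(h^2+|x-y|^2)^{1/2}$ and $F_y(x)=E((x-y)/h)+L/(2\pi)$. By T3, $|F_y|\le C\Lambda(\cdot,y)$, and $|M_hF_y|\le Ch/r_y$ on $\Gamma_h$. Applying $G_h$ to $M_hF_y$ gives

$$
G_h(x,y)=F_y(x)-h^2\sum_{z\in\Omega_h}G_h(x,z)V(z)F_y(z)-\sum_{g\in\Gamma_h}G_h(x,g)M_hF_y(g). \tag{11}
$$

Writing second differences as averages of second derivatives shows that $\Delta_hr_y\ge c/r_y$. Also $|M_hr_y|\le Ch$ on $\Gamma_h$. Hence $M_h(CZ-r_y)$ is at least $ch^2/r_y$ on $\Omega_h$ and nonnegative on $\Gamma_h$, so that

$$
h^2\sum_{z\in\Omega_h}G_h(x,z)/r_y(z)\le C. \tag{12}
$$

The first sum in (11), with its factor $h^2$, is therefore bounded. By Lemma 3 and Hölder's inequality, the second is at most

$$
C\Bigl(h\sum_g\Lambda(x,g)^4\Bigr)^{1/4}\Bigl(h\sum_gr_y(g)^{-4/3}\Bigr)^{3/4}\le C(h+|\varphi(y)|)^{-1/4}
$$

in modulus. Cubing and summing over $y$ proves the first claim.

With $E_y(x)=-\frac1{2\pi}\log|x-y|$, the continuous counterpart of (11) is

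$$
G(x,y)=E_y(x)-\int_\Omega G(x,\cdot)VE_y\,dz-\int_{\partial\Omega}G(x,\cdot)\,\partial_\nu E_y\,ds.
$$

In both volume terms, insert a smooth cutoff which removes a disc of radius $\eta'$ about $y$. By (12), this changes them by $O(\eta'|\log\eta'|)$ for small $h$. The remaining continuous data are smooth, uniformly for $y$ in a compact subset of $\Omega$. By T3 and (3), the discrete data $VF_y$ (with the cutoff) and $h^{-1}M_hF_y|_{\Gamma_h}$ differ from them by $O(h)$. Thus (3) and (4) give uniform convergence of the corresponding solutions. We conclude by letting $\eta'\to0$. •

### 3.4 Estimating sums over the ghost points

Set

$$
t_g=\frac{d_g}{h^2},\qquad m_g=\frac1{Lt_g}.
$$

The expected sum of a function over the grid is $h^{-2}$ times its integral. In the coordinates $x=b+h^2t\,\nu(b)$, this gives, for $F\ge0$,

$$
\mathbb E\sum_{g\in\Gamma_h}F(b_g,t_g)\le(1+O(h))\int_{\partial\Omega}\int_0^{\sqrt2/h}F\,dt\,ds. \tag{13}
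$$

Equality holds if $F$ is supported in $t\le1/(4h)$, because every exterior node within $h/4$ of the boundary is primary.

Let $\Gamma_h'$ consist of the ghost points with $h\le t_g\le1/(4h)$, and $\Gamma_h''$ of those with $t_g>1/(4h)$. By (13), $\Gamma_h=\Gamma_h'\cup\Gamma_h''$ with probability $1-O(h)$. Furthermore

$$
\mathbb E\sum_{\Gamma_h'}m_g|\phi(b_g)|\le C\|\phi\|_{L^1(\partial\Omega)},\qquad m_g\le\frac{4h}L\ \text{ on }\Gamma_h''. \tag{14}
$$

In particular $\sum_{\Gamma_h''}m_g=O(1/L)$.

**Lemma 5.** *Assume (H).*

1. *$\sum_gt_g^{-2}=O_P(1)$.*
2. *$\sum_gm_g\phi(b_g)=\int_{\partial\Omega}\phi\,ds+o_P(1)$ for every bounded measurable $\phi$.*
3. *$\sum_g(m_g+t_g^{-2})|\rho_g-\rho(b_g)|^2=o_P(1)$.*
4. *$\sum_{0<|g-g'|\le\eta}\Lambda(g,g')^2m_gm_{g'}$ is negligible.*

**Proof.** *Item 1.* By (13), $\mathbb P(\min t_g<\varepsilon)\le C\varepsilon$ and $\mathbb E\sum_{t_g\ge\varepsilon}t_g^{-2}\le C/\varepsilon$.

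*Item 2.* By (14) and (H), we may assume that $\phi$ is smooth, real and supported in $\{\kappa\ne0\}$. Choose $0\le\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for $t>0$. Then $\int\chi(t)\,dt/t=\log2$. For dyadic $T$ with $1\le T\le1/(8h)$, put

$$
Y_T=\sum_g\phi(b_g)\,\frac{\chi(t_g/T)}{t_g}.
$$

Its expectation is $\log2\int\phi\,ds+O(h)$.

The variable $TY_T$ is the sum over the grid of the function

$$
F(b+p\nu(b))=\phi(b)\,\frac{\chi(p/d)}{p/d},\qquad d=Th^2.
$$

Apply T4 to $F$ and to $\nabla F$ on each parallel curve, and integrate in $p$. This gives $|\widehat F(\omega)|\le C|\omega|^{-1/2}\min(d,|\omega|^{-1})$. Parseval's identity in $\xi$ then yields

$$
\operatorname{Var}(TY_T)=h^{-4}\sum_{k\in\mathbb Z^2\setminus0}|\widehat F(2\pi k/h)|^2\le Ch^{-3}\sum_{k\ne0}\frac{\min(d^2,h^2|k|^{-2})}{|k|}\le CT. \tag{15}
$$

The standard deviations of the $Y_T$ thus have a bounded sum. There are $L/\log2+O(1)$ values of $T$, so $L^{-1}\sum_TY_T\to\int\phi\,ds$ in probability.

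The sum in item 2 differs from $L^{-1}\sum_TY_T$ only through points with $t_g<1$ or $t_g>1/(16h)$. The former contribute at most $CL^{-1}\sum t_g^{-2}$, and the latter $O(1/L)$.

*Item 3.* The numbers $\rho_g$ are bounded, so $\Gamma_h''$ contributes $O(1/L)$. A single node determines the grid. Hence, for $t_g\le1/(4h)$, we can write $|\rho_g-\rho(b_g)|^2=e_h(b_g,t_g)$, with $e_h$ deterministic and uniformly bounded. Put $e_h=0$ where it is not defined.

By (H), $\nu(b)$ has irrational slope for almost every $b$. For such $b$, Lemma 3 gives $e_h(b,t)\to0$ whenever $h\to0$ and $ht\to0$. The substitution $t=h^{-u}$ in (13) and dominated convergence give

$$
\mathbb E\sum_{\Gamma_h'}m_g\,e_h(b_g,t_g)\le C\int_{\partial\Omega}\int_{-1}^1e_h(b,h^{-u})\,du\,ds\to0.
$$

Likewise $\mathbb E\sum_{t_g\ge\varepsilon}t_g^{-2}e_h(b_g,t_g)\to0$ for each $\varepsilon>0$. This suffices, since $\mathbb P(\min t_g<\varepsilon)\le C\varepsilon$.

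*Item 4.* Let $S=\sum_gm_g$, which is $O_P(1)$ by item 2. Since $h\sum_{g'}\Lambda(g,g')^2\le C$, the pairs with a member in $\Gamma_h''$ contribute at most $CS/L$.

Divide the pairs in $\Gamma_h'$ according to $\ell/2<|g-g'|\le\ell$, where $\ell=2^{-j}\eta\ge h$, and put $\varepsilon=\ell^{1/4}$. By (14) and (H), the sum of $m_gm_{g'}$ over the pairs with $|\kappa(b_g)|\le\varepsilon$ is at most $SX_\ell$, where $\mathbb EX_\ell\le C\ell^{\beta/4}$.

For the other pairs we claim that, if $T,T'\le1/(4h)$,

$$
\mathbb E\,\#\{(g,g'):\ 0<|g-g'|\le\ell,\ |\kappa(b_g)|>\varepsilon,\ t_g\le T,\ t_{g'}\le T'\}\le CTT'\ell^{1/2}. \tag{16}
$$

Cover $\{|\kappa|>\varepsilon\}$ by $O(1/\varepsilon)$ arcs of length at most $c\varepsilon$ on which $|\kappa|\ge\varepsilon/2$. Fix one such arc $b(s)$, a vector $z\in h\mathbb Z^2$ with $0<|z|\le\ell$, and $0\le p\le Th^2$. The function $f(s)=\varphi(b(s)+p\nu(s)+z)$ satisfies

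$$
f=p+z\cdot\nu+O(|z|^2),\qquad f'=\kappa\,z\cdot b'+O(|z|^2).
$$

Suppose that $0\le f\le T'h^2$ somewhere on the arc. At that point $|z\cdot\nu|\le h/4+C|z|^2\le|z|/2$, provided $\eta$ is small. Then $|z\cdot b'|\ge|z|/2$ on the whole arc. Since $|z|\le\varepsilon^4$, it follows that $|f'|\ge\varepsilon|z|/8$ there.

The set where $0\le f\le T'h^2$ therefore has length at most $8T'h^2/(\varepsilon|z|)$. Integrating in $p$ and summing over the arcs and over $z$, we bound the left side of (16) by

$$
Ch^{-2}\,\frac{TT'h^4}{\varepsilon^2}\sum_{0<|z|\le\ell}\frac1{|z|}\le\frac{CTT'\ell}{\varepsilon^2}.
$$

This proves the claim.

The range of $t_g$ on $\Gamma_h'$ is covered by $O(L)$ intervals $(T/2,T]$ with $T\le1/(4h)$, on each of which $m_g\le2/(LT)$. By (16), the sum $X_\ell'$ of $m_gm_{g'}$ over the remaining pairs has expectation at most $C\ell^{1/2}$. With probability $1-O(h)$, the sum in item 4 is at most

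$$
\frac{CS}L+C\sum_\ell(SX_\ell+X_\ell')\log^2\ell,
$$

which is negligible by Markov's inequality. •

### 3.5 Spectral analysis

Consider, in weak form, the Steklov problem

$$
-\Delta u=u\ \text{ in }\Omega,\qquad\partial_\nu u=\sigma\rho\,u\ \text{ on }\partial\Omega. \tag{17}
$$

Let $\mu$ be area measure on $\Omega$ plus arclength on $\partial\Omega$. Put $a_\sigma=V+1$ in $\Omega$ and $a_\sigma=\sigma\rho$ on $\partial\Omega$. The kernel $G(x,y)a_\sigma(y)$ defines a Hilbert–Schmidt operator $K(\sigma)$ on $L^2(\mu)$, and

$$
\mathcal D(\sigma)={\det}_2(I-K(\sigma))
$$

is an entire function.

**Lemma 6.** *The eigenvalues of (17) are real. They are the zeros of $\mathcal D$, and the order of each zero is the dimension of the eigenspace.*

**Proof.** Give $H^1(\Omega)$ the inner product $\int(\nabla u\cdot\nabla\bar v+Vu\bar v)$. Let $J:H^1(\Omega)\to L^2(\mu)$ be given by inclusion and trace. Then $JJ^*$ has kernel $G$, so $J$ belongs to the Schatten class of order $4$. Hence $J^*a_\sigma J=P+\sigma Q$ is Hilbert–Schmidt and has the same nonzero eigenvalues as $K(\sigma)$. The operators $P$ and $Q$ are self-adjoint, and $(Qu,u)=\int_{\partial\Omega}\rho|u|^2ds$.

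The null space $\mathcal N$ of $I-P-\sigma_0Q$ is the solution space of (17) at $\sigma_0$. If $u\in\mathcal N$ and $(Qu,u)=0$, then $u$ has zero Cauchy data. Its extension by zero solves $-\Delta u=u$ in the plane, and so vanishes by analyticity. Thus the compression $Q_{\mathcal N}$ is positive definite. If $\mathcal N\ne0$, taking imaginary parts in $((I-P-\sigma_0Q)u,u)=0$ shows that $\sigma_0$ is real.

The self-adjoint operator $I-P-\sigma_0Q$ is invertible on $\mathcal N^\perp$. The Schur complement of $I-P-\sigma Q$ on $\mathcal N$ is $-(\sigma-\sigma_0)Q_{\mathcal N}+O(|\sigma-\sigma_0|^2)$. Near $\sigma_0$, its determinant differs from $\mathcal D$ by a nonvanishing analytic factor, so the zero has order $\dim\mathcal N$. •

Let $\sigma_k$ denote the eigenvalues of (17), repeated according to multiplicity, and set

$$
\tau_g=\frac{\pi d_g}{\rho(b_g)\,h^2}\qquad(g\in\Gamma_h).
$$

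Let $\Sigma_h$ be the multiset formed by all the $\sigma_k$ and all the $\tau_g$.

**Theorem 7.** *Let $\Omega$ be a smooth bounded connected planar domain satisfying (H). Let $A_h$ be the matrix (1) on the uniformly translated grid, and let $L=\log(1/h)$.*

1. *There are random numbers $c_h\ne0$ and $\alpha_h$ such that, uniformly for $\sigma$ in compact subsets of $\mathbb C$,*

$$
c_he^{\alpha_h\sigma}\det\Bigl(A_h-\Bigl(1-\frac{\sigma h}L\Bigr)I\Bigr)=\mathcal D(\sigma)\prod_{g\in\Gamma_h}\Bigl(1-\frac\sigma{\tau_g}\Bigr)e^{\sigma/\tau_g}+o_P(1). \tag{18}
$$

2. *Fix $R,\varepsilon>0$. With probability tending to $1$, there is $R'\in[R,R+1]$ with the following property. The eigenvalues of $\frac Lh(I-A_h)$ in the disc $|\sigma|<R'$, counted with algebraic multiplicity, can be paired bijectively with the members of $\Sigma_h$ in that disc, so that paired numbers differ by less than $\varepsilon$.*

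**Proof.** All estimates below are uniform for $\sigma$ in a fixed compact set.

*Step 1: an exact reduction.* Let $\lambda=1-\sigma h/L$. For interior nodes put $m_x=h^2$ and $a_h(x)=V(x)+\lambda$. For ghost points put $a_h(g)=\sigma$. Multiply the interior rows of $A_h-\lambda I$ by $h^2$ and the ghost rows by $-h/d_g$. The result is exactly $M_h-\operatorname{diag}(a_hm)$. Hence, with

$$
K_h=G_h\operatorname{diag}(a_hm),
$$

$\det(A_h-\lambda I)$ is a nonzero multiple of $\det(I-K_h)$, the factor being independent of $\sigma$. Since $\operatorname{tr}K_h$ is affine in $\sigma$, we can choose $c_h,\alpha_h$ so that the left side of (18) is $\det_2(I-K_h)$.

We regard $K_h$ as the integral operator with kernel $G_h(x,y)a_h(y)$ on $\ell^2(m)$. By Lemma 5, the total mass $|m|=\sum_xm_x$ is $O_P(1)$. Write

$$
K_h=D_h+B_h,
$$

where $D_h$ retains only the diagonal entries of $K_h$ at ghost points. These entries are $\sigma G_h(g,g)m_g=\sigma\rho_g/(\pi t_g)$. Items 1 and 3 of Lemma 5, together with T1, give

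$$
\|D_h\|_{\rm HS}=O_P(1),\qquad{\det}_2(I-D_h)=\prod_g(1-\sigma/\tau_g)e^{\sigma/\tau_g}+o_P(1). \tag{19}
$$

*Step 2: approximation of $B_h$.* Choose a continuous $\zeta:[0,\infty)\to[0,1]$ which vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Put $G^\eta(x,y)=\zeta(|x-y|/\eta)G(x,y)$. Let $B_h^\eta$ be the operator on $\ell^2(m)$ with kernel $G^\eta(\bar x,\bar y)a_\sigma(\bar y)$. For small $h$, this kernel is bounded both by $C_\eta$ and by $C\Lambda(x,y)$. We claim that

$$
\|B_h-B_h^\eta\|_{\rm HS}\ \text{ is negligible.} \tag{20}
$$

The squared norm is the sum of the squared moduli of the kernel differences, with weights $m_xm_y$. First consider the pairs with $|x-y|\le\eta$.

- Pairs of ghost points give a negligible contribution, by item 1 of Lemma 3 and item 4 of Lemma 5. Here both kernels vanish when $x=y$.
- Pairs with $y$ interior contribute at most $C|m|\eta^{2/3}$, by Lemma 4 and Hölder's inequality.
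- Pairs with $x$ interior and $y$ a ghost point obey the same bound, by Lemma 3 and summation over $x$ first.

For fixed $\eta$, the pairs with $|x-y|>\eta$ contribute $o_P(1)$, as follows.

- If $y\in\Gamma_h\setminus\Gamma_h''$, then $y$ is primary, and the kernels differ by at most $C_\eta(L^{-1}+|\rho_y-\rho(b_y)|)$. Item 3 of Lemma 5 applies.
- If $y\in\Gamma_h''$, both kernels are bounded by $C_\eta$, and these points have total mass $O(1/L)$.
- If $y$ is interior and at distance at least $\eta'$ from $\partial\Omega$, the difference tends uniformly to zero by Lemma 4. By the same lemma, the other interior points contribute at most $C|m|(\eta')^{1/3}$, and $\eta'$ is arbitrary.

This proves (20). Since $\|B_h^\eta\|_{\rm HS}\le C_\eta|m|$, it also follows that $\|B_h\|_{\rm HS}=O_P(1)$.

*Step 3: the Steklov factor.* Consider the measures $\sum_ya_\sigma(\bar y)m_y\delta_{\bar y}$ on $\overline\Omega$. Their total variations are $O_P(1)$. By item 2 of Lemma 5 and convergence of Riemann sums, their integrals against any continuous function converge in probability to the integral against $a_\sigma\mu$. By the Stone–Weierstrass theorem, the same holds for each tensor power.

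The kernel $G^\eta$ is continuous. Hence each term of the series T2 for $B_h^\eta$ converges to the corresponding term for the operator $K^\eta(\sigma)$ with kernel $G^\eta(x,y)a_\sigma(y)$ on $L^2(\mu)$. Hadamard's inequality bounds the $n$-th term by $n^{n/2}(C_\eta|m|)^n/n!$. Therefore

$$
{\det}_2(I-B_h^\eta)={\det}_2(I-K^\eta(\sigma))+o_P(1).
$$

As $\eta\to0$, we have $K^\eta(\sigma)\to K(\sigma)$ in Hilbert–Schmidt norm. By (20) and T1,

$$
{\det}_2(I-B_h)=\mathcal D(\sigma)+o_P(1). \tag{21}
$$

*Step 4: separation of the two factors.* For fixed $\eta$, item 1 of Lemma 5 gives

$$
\|D_hB_h^\eta\|_{\rm HS}^2\le C_\eta|m|\sum_g\frac{m_g}{t_g^2}=\frac{C_\eta|m|}L\sum_gt_g^{-3}=o_P(1).
$$

Together with (19) and (20), this implies $\|D_hB_h\|_{\rm HS}=o_P(1)$. Now

$$
I-K_h=(I-D_h)(I-B_h)-D_hB_h.
$$

Moreover $\operatorname{tr}(D_hB_h)=0$, so the regularized determinant of $(I-D_h)(I-B_h)$ is the product of those of the two factors. By T1,

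$$
{\det}_2(I-K_h)={\det}_2(I-D_h)\,{\det}_2(I-B_h)+o_P(1).
$$

Equations (19) and (21) now prove (18).

*Step 5: the zeros.* Let $\Psi_h$ be the main term on the right side of (18). By Lemma 6, its zeros are the members of $\Sigma_h$, with multiplicity. By Lemma 5, it suffices to work on the event $\sum\tau_g^{-2}\le q$, for an arbitrary fixed $q$.

On this event $\tau_g\ge q^{-1/2}$ for every $g$, and at most $N=N(q,R)$ members of $\Sigma_h$ have modulus at most $2R+4$. We take $N\ge1$. Surround these members by discs of radius $\varepsilon'=\min(\varepsilon,1)/(4N)$.

Outside the open discs, and for $|\sigma|\le R+1$, we have $|\Psi_h|\ge c(q,R,\varepsilon)>0$. Indeed, $\mathcal D$ and the at most $N$ factors with $\tau_g\le2R+4$ are bounded below in modulus. The product of the other factors has modulus at least $e^{-(R+1)^2q}$, because $|(1-z)e^z|\ge e^{-|z|^2}$ for $|z|\le1/2$.

Choose $R'\in[R,R+1]$ so that the circle $|\sigma|=R'$ misses the closed discs. Using (18), apply Rouché's theorem to the disc $|\sigma|<R'$, and to each component of the union of the small discs inside it. Each component has diameter at most $2N\varepsilon'<\varepsilon$, which gives the pairing. •

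**Corollary 8.** *Under the assumptions of Theorem 7, the following statements hold.*

1. *For each $R>0$, the expected number of $\tau_g$ in $[0,R]$ tends to $\frac R\pi\int_{\partial\Omega}\rho\,ds$. Moreover $\min_g\tau_g=O_P(1)$.*
2. *Let $\sigma_k$ have multiplicity $n$, and let $\varepsilon$ be small. With probability at least $1-C\varepsilon-o(1)$, exactly $n$ eigenvalues of $A_h$ satisfy $|\lambda-1+\sigma_kh/L|<\varepsilon h/L$.*
3. *If $1$ is not a Neumann eigenvalue of $-\Delta$ on $\Omega$, then $\frac Lh\operatorname{dist}(1,\operatorname{spec}A_h)$ and its reciprocal are both $O_P(1)$.*

**Proof.** The expectation follows from the equality case of (13). Take $\phi\ge0$, not identically zero, in (15). Chebyshev's inequality then gives $\limsup_{h\to0}\mathbb P(\min t_g>2T)\le C/T$, which completes item 1.

By (13), the probability that some $\tau_g$ lies within $2\varepsilon$ of a given number is at most $C\varepsilon$. Items 2 and 3 now follow from Theorem 7 and item 1, since the assumption in item 3 means that no $\sigma_k$ vanishes. •

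### 3.6 Spectral results: comments

- The two families share one scale because two different logarithms coincide. The sum of $1/t_g$ over all ghost points is of order $L$, which fixes the scale of the Steklov eigenvalues. The diagonal entry $G_h(g,g)$ is also of order $L$, so a single point with $d_g$ of order $h^2$ has an effect of the same size.

- The mean count in item 1 of Corollary 8 is the same expression as the leading term of Weyl's law for a Steklov problem with weight $\rho$. Both families are needed in any description of the spectrum near $1$.

- Multiplying the ghost rows by a constant $\alpha>0$ only moves the phenomenon. The same proof applies with $\lambda=\alpha(1-\sigma h/L)$ and with $V+\alpha$ in place of $V+1$. The equation in (17) becomes $-\Delta u=\alpha u$.

- Eliminating the interior unknowns from $A_h$ leaves a stochastic matrix $S_h$ on $\Gamma_h$, namely discrete harmonic extension followed by interpolation. Theorem 7 holds for $S_h$, with $\Delta u=0$ in (17). In the proof one replaces both $V+\lambda$ and $V+1$ by $V$.

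## 4 Conclusions

For the bilinear Coco–Russo scheme on smooth planar domains satisfying (H), we have determined the eigenvalues within $O(h/\log(1/h))$ of $1$, in probability with respect to the position of the grid. Although the scheme discretizes a Dirichlet problem, its characteristic polynomial splits asymptotically into a Steklov determinant and a product over the lattice points near the boundary.

Several questions remain. The theorem gives no rate of convergence, and makes no claim about a prescribed sequence of grid positions. The weight $\rho$ is characterized by (6), but we have no closed formula for it. We have found the mean density of the $\tau_g$ but not their joint law, which is tied to the Poisson conjecture for lattice points in thin shells discussed in [10, 11]. Finally, biquadratic interpolation destroys the sign pattern of $M_h$, so that scheme would need a different proof of Lemma 3.
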